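# Statistical Assessment of Corruption Robustness Without Mixing Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Tit, Furon and Rousset test whether the failure probability of a network is below a critical level $p_c$ with a splitting simulation. Their control of false certification needs a Doeblin condition and holds in the limit of infinitely many Markov transitions per particle. We give a splitting test that uses their Gaussian transitions and has a guaranteed significance level for every Lipschitz network, in every dimension, with $O(\log^5(1/p_c))$ transitions per particle. No mixing property is assumed, global or local. The cost is governed by one explicit ratio, which measures the slack of the score in the Gaussian isoperimetric inequality. If the score grows along some direction at a fraction $c$ of its Lipschitz constant, the cost is $p_c^{-(1-c)/(1+c)}$ up to logarithmic factors. No black-box procedure has a smaller exponent, even with gradients.

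## 1 Introduction

A statistical certificate is useful only if its error probability is controlled for the simulation that is actually run.

**Corruption robustness assessment** Write the corrupted input as a function of a latent vector with law $\gamma=\mathcal N(0,I_n)$. Let $h:\mathbb R^n\to\mathbb R$ be the score: the largest competing logit minus the logit of the reference class. The failure probability is $p=\gamma(h>0)$. A false positive is a certification issued when $p\ge p_c$. Crude Monte Carlo controls this error with a number of calls to $h$ of order $1/p_c$.

**The Last Particle guarantee** Tit et al. [2021, Prop. 3] reach a significance level $\alpha$ in $O(\log(1/p_c))$ iterations, provided that each iteration draws an exact conditional sample. Their implementation replaces this draw by $t$ Markov transitions. Their Prop. 4 recovers the guarantee as $t\to\infty$ under a Doeblin condition: from every starting point, the proposal must dominate $p_*$ times the reference law.

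Two gaps remain. The Gaussian proposal satisfies this condition only locally. Moreover, the coupling error in the proof is $(1-p_*p_c)^t$ at the critical level, so it is small only when $t$ exceeds the cost of crude Monte Carlo. The authors leave a usable rate to future work.

**This work** keeps their transitions and changes the branching rule. Theorem 1 controls both errors at a finite, polylogarithmic $t$, for every Lipschitz score. It covers failure regions on which the chain needs about $1/p_c$ steps to mix. Proposition 3 and Theorem 2 then determine the optimal exponent of $1/p_c$ for scores that are neither smooth nor convex.

## 2 Related work

We group earlier results by what they require of the network or of the sampler.

**Statistical assessment** Baluta et al. [2021] obtain rigorous tests from crude Monte Carlo. Webb et al. [2019] and Tit et al. [2021] use adaptive splitting, the latter through the algorithm of Guyader et al. [2011]. Tit et al. [2023] add gradient information. Wang et al. [2026] bound the probability that a splitting estimate is too large, whereas a false certification comes from an estimate that is too small.

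**Guarantees under mixing** The finite-sample bounds of Marion et al. [2023] and Le Fay et al. [2026] for Sequential Monte Carlo are expressed through a mixing time or a spectral gap. Schweizer [2012], Lee and Santana-Gijzen [2024] and Han et al. [2025] rely on mixing within modes. Neither kind of bound is available for the level sets of a general network.

**Guarantees under a Lipschitz condition** Bernard et al. [2022] bracket $p$ with additive error of order $M^{-1/(n-1)}$ after $M$ calls, under an additional level-set condition. Concentration inequalities give dimension-free upper bounds [Couellan, 2021], but these need not be close to $p$. A recent preprint [arXiv:2612.35381] studies the dimension-free query complexity of a different task, exact sampling from Lipschitz tilts of a Gaussian.

**Borrowed tools** Our particle tree is the generalized splitting of Botev and Kroese [2012], who prove its unbiasedness. Choosing levels from an a priori bound is in the spirit of Dean and Dupuis [2009]. Deriving $L^2$ decay from the expansion of small sets is classical [Goel et al., 2006]. Liu et al. [2024] exploit the fact that even a slow chain soon reaches a law with small Dirichlet form. The lower bound hides a random direction, as is usual in oracle complexity. The new ingredient is Proposition 4, which obtains $L^2$ decay from the ambient Gaussian space although the chain is confined to an arbitrary level set.

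## 3 A test that does not rely on mixing

Sect. 3.1 describes the simulation, Sect. 3.2 proves the main theorem, and Sect. 3.3 evaluates the cost.

Throughout, $0<p_c\le2^{-9}$, $0<\alpha\le1/4$ and $0<\varepsilon\le1/2$. The letter $C$ denotes absolute constants. Let $\varphi$ and $Q$ be the standard normal density and upper tail. Set
$$m=\lceil\log_2(1/p_c)\rceil,\qquad \beta=Q^{-1}(p_c),\qquad z_j=Q^{-1}(2^{-j}).$$
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of $L^2(\gamma)$, and $\gamma(f)=\int f\,d\gamma$.

### 3.1 The splitting simulation

Let $h$ be $L$-Lipschitz. If $p\ge p_c$, the Gaussian isoperimetric inequality (App. A) gives $\gamma(h>-La)\ge Q(\beta-a)$ for all $a\ge0$. We place the levels so that this lower bound roughly halves from one level to the next. The actual masses exceed it by at most the *isoperimetric ratio*
$$\Delta:=\sup_{a\ge0}\frac{\gamma(h>-La)}{Q(\beta-a)}\in[1,1/p_c].\tag{1}$$
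The procedure does not need to know $\Delta$.

A *transition at level $\ell$* is one step of Alg. 2 in [Tit et al., 2021]. From $x$, it proposes
$$X'=\frac{x+sG}{\sqrt{1+s^2}},\qquad G\sim\gamma.\tag{2}$$
It moves to $X'$ if $h(X')>\ell$ and otherwise stays at $x$. We fix
$$s=m^{-2},\qquad t=200\,m^5,\qquad \eta=3m^{-3/2}.$$
For $8\le k<m$, define
$$w_k=z_{k-2}-\frac1{z_{k-2}},\qquad \delta_k=\eta+\frac{\log(2+w_k^{-2})}{w_k},\qquad a_k=\sum_{j=k}^{m-1}\delta_j,\tag{3}$$
and put $a_m=0$. The levels are $\ell_k=-La_k$, and $A_k=\{h>\ell_k\}$.

---

**Algorithm 1** Robustness assessment with isoperimetric levels

**Require:** $p_c$, $\alpha$, resolution $\varepsilon$, Lipschitz bound $L$

**Ensure:** Cert

1. A *tree* starts from a generation $T_8$ made of one particle drawn from $\gamma$.
2. For $k=8,\dots,m-1$, each particle of $T_k$ lying in $A_k$ has two children. Each child is obtained independently from its parent by $t$ transitions at level $\ell_k$. The children form $T_{k+1}$.
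3. The value of the tree is $Y=2^{8-m}\,\#\{x\in T_m:h(x)>0\}$, counted with multiplicity.
4. The value of a *group* is the average of $N=\lceil2^{12}m/\varepsilon^2\rceil$ independent trees.
5. Let $P_{est}$ be the median of $r$ independent groups, where $r$ is the least odd integer above $32\log(1/\alpha)$.
6. Return Cert = True if and only if $P_{est}<(1-\varepsilon/2)p_c$.

---

### 3.2 Guarantees as a statistical test

**Theorem 1.** *In any dimension and for any $L$-Lipschitz score, Alg. 1 has the following properties.*

1. *If $p\ge p_c$, it certifies with probability at most $\alpha$.*
2. *If $p\le(1-\varepsilon)p_c$, it certifies with probability at least $1-\alpha$. If $p=0$, it certifies almost surely.*
3. *Its expected number of calls is at most $C\,\Delta\,m^7\varepsilon^{-2}\log(1/\alpha)$. The calls can be made in $O(m^6)$ parallel rounds.*

The proof combines two propositions. The first one, proved in App. A, says that the levels are not spread too far.

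**Proposition 1.** *For $8\le k\le m$, we have $Q(\beta-a_k)\le C\,2^{-k}$.*

The second one bounds the variance of a tree, whatever the value of $\Delta$.

**Proposition 2.** *For any measurable score, the particles of $T_k$ lying in $A_k$ have mean measure $2^{k-8}\gamma|_{A_k}$. In particular $\mathbb EY=p$.*

*Suppose also that $h$ is $L$-Lipschitz, and let $S\subset\{h>0\}$ satisfy $\gamma(S)\le p_c$. Then $Y_S=2^{8-m}\#\{x\in T_m:x\in S\}$ satisfies*
$$\mathbb EY_S=\gamma(S),\qquad \operatorname{Var}Y_S\le256\,m\,p_c^2 .$$

*Proof.* Let $R_k$ be the Markov operator of a transition at level $\ell_k$. It acts on functions on $A_k$, which we extend by zero. It preserves $\gamma|_{A_k}$. By induction, $T_{k+1}$ has mean measure $2^{k-7}\gamma|_{A_k}$, which gives all the claims on means.

Define $q_m=\mathbb 1_S/p_c$ and $q_k=R_k^tq_{k+1}$. These functions take values in $[0,2^m]$ and have integral at most $1$. Also $\|q_m\|^2\le2^m$. Proposition 4 below gives, by downward induction,
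$$\|q_k\|^2\le2^k\qquad(8\le k\le m).$$

The process $W_k=2^{8-k}\sum_{x\in T_k}q_k(x)$ is a martingale, and $W_m=Y_S/p_c$. We have $\operatorname{Var}W_8\le2^8$. Children are independent given the past, so
$$\mathbb E(W_{k+1}-W_k)^2\le4^{7-k}\,\mathbb E\sum_{x\in T_{k+1}}q_{k+1}(x)^2=2^{7-k}\|q_{k+1}\|^2\le2^8 .$$
Summing over $k$ gives the variance bound. $\square$

*Proof of Theorem 1.* By Chebyshev's inequality, the average of $N$ copies of $Y_S$ deviates from $\gamma(S)$ by $\varepsilon p_c/2$ or more with probability at most $1/4$.

If $p\ge p_c$, choose $S\subset\{h>0\}$ of measure exactly $p_c$ and use $Y\ge Y_S$. If $p\le(1-\varepsilon)p_c$, take $S=\{h>0\}$. In both cases a group falls on the wrong side of the threshold with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-r/8}\le\alpha$. If $p=0$, then $Y=0$ almost surely.

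By (1) and Propositions 1 and 2, the expected number of calls for one tree is
$$1+2t\sum_{k=8}^{m-1}2^{k-8}\gamma(A_k)\le C\,t\,m\,\Delta .$$
There are $Nr$ trees. All particles of a generation can move in parallel, so $1+tm$ rounds suffice. $\square$

**A fixed budget** Given $D\ge1$, stop any group that exceeds $CDm^7\varepsilon^{-2}$ calls and give it the value $+\infty$. This can only prevent certification, so claim 1 still holds for every $L$-Lipschitz score. If $\Delta\le D$ and $C$ is large enough, Markov's inequality shows that a group is stopped with probability at most $1/8$. For $p\le(1-\varepsilon)p_c$ it then errs with probability at most $3/8$, and the test certifies with probability at least $1-e^{-r/32}\ge1-\alpha$.

### 3.3 Efficiency

For $0<c\le1$, let $\mathcal H(c,L)$ be the set of $L$-Lipschitz scores for which some unit vector $u$ satisfies
$$h(x+au)\ge h(x)+cLa\qquad\text{for all }x\in\mathbb R^n,\ a\ge0 .$$
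The procedure is not given $u$. Put
$$\kappa=\frac{1-c}{1+c}.$$
If $c=\cos\vartheta$, the gradients stay within an angle $\vartheta$ of $u$, and $\kappa=\tan^2(\vartheta/2)$. A multiclass score is a maximum over competing classes, so we allow a different direction for each class.

**Proposition 3.** *Let $h$ be the maximum of $J$ scores in $\mathcal H(c,L)$, and let $D=3J(\beta+1)p_c^{-\kappa}$. If $b\le\beta$ and $p\le Q(b)$, then*
$$\gamma(h>-La)\le D\,Q(b-a)\qquad(a\ge0).$$
*In particular, $\Delta\le D$ when $p\le p_c$. The fixed-budget test therefore separates $p\ge p_c$ from $p\le(1-\varepsilon)p_c$, with both errors at most $\alpha$, using at most*
$$C\,J\,p_c^{-\kappa}\,m^{15/2}\,\varepsilon^{-2}\log(1/\alpha)\quad\text{calls.}$$

*Proof.* By a union bound it suffices to treat $J=1$. Put $z=b-a$ and $y=b-a/c$. If $h(x)>-La$, then $h(x+(a/c)u)>0$. The Neyman–Pearson lemma for a Gaussian shift, as used by Cohen et al. [2019], gives $\gamma(h>-La)\le Q(y)$.

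If $z\le0$, then $Q(y)/Q(z)\le2$. Otherwise, the Cauchy–Schwarz inequality yields
$$0<z=(1-c)b+cy\le\sqrt{1-c^2}\,\sqrt\kappa\,b+c\,y_+\le\sqrt{\kappa b^2+y_+^2}.$$
The tail bounds (6) then give
$$\frac{Q(y)}{Q(z)}\le\sqrt{2\pi}\,(\beta+1)\,e^{\kappa\beta^2/2}\le3(\beta+1)p_c^{-\kappa}.\qquad\square$$

For example, $c=1/2$ gives $p_c^{-1/3}$ in place of $p_c^{-1}$. The cost is $J$ times a polylogarithm whenever $1-c=O((\log m)/m)$.

**An example that does not mix** Take $h(x)=|x_1|-b$ with $Q(b)=p_c/2$. Then $p=p_c$ and $\Delta\le2$, so Alg. 1 has polylogarithmic cost. Yet, whatever the strength $s$, a transition at level $0$ changes the sign of $x_1$ with probability at most $p_c/2$. Its mixing time is therefore at least of order $1/p_c$. No improvement of the mixing rate in [Tit et al., 2021] could give Theorem 1.

## 4 Sampling procedures

This section states the property of the transitions that replaces mixing. It then discusses the noise model and the constant $L$.

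### 4.1 Reversible proposals

**Proposition 4.** *Let $h$ be $L$-Lipschitz and $8\le k<m$. Let $f$ vanish outside $A_{k+1}$, with $0\le f\le2^m$ and $\gamma(f)\le1$. Then*
$$\|f\|^2\le2^{k+1}\quad\Longrightarrow\quad\|R_k^tf\|^2\le2^k .$$

The proof is in App. B. The idea is that, after $t$ transitions, $R_k^tf$ varies little over one move, whether or not the chain has mixed. Isoperimetry then forces a concentrated function to spread into the layer $A_k\setminus A_{k+1}$. The Lipschitz condition makes this layer thick enough to halve the squared norm.

### 4.2 Other noise models

Let the input be $T(G)$ with $G\sim\gamma$. Theorem 1 applies whenever the score composed with $T$ is Lipschitz. Gaussian noise corresponds to $T(G)=x_o+\sigma G$, which is $\sigma$-Lipschitz. Uniform noise on an $\ell_\infty$ ball of radius $\sigma$ corresponds to $T(G)=x_o+\sigma(1-2Q(G))$ coordinatewise, which is $\sigma\sqrt{2/\pi}$-Lipschitz. Both cases include all ReLU networks.

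### 4.3 Unknown Lipschitz constant

Any upper bound $L$ gives a valid test, but a loose one inflates $\Delta$. The user can instead specify a budget.

**Proposition 5.** *For each $D\ge1$, there is a test depending only on $(p_c,\alpha,D)$ that makes at most $D\cdot\mathrm{poly}(m,\log(1/\alpha))$ calls and has the following properties.*

1. *Any measurable score with $p\le p_c/16$ is certified with probability at least $1-\alpha$, and almost surely if $p=0$.*
2. *Suppose that $p\ge p_c$ and that, for some $L$, the score is $L$-Lipschitz with $\gamma(h>-La)\le D\,Q(Q^{-1}(p)-a)$ for all $a\ge0$. Then it is certified with probability at most $\alpha$.*

The proof is in App. C. By Proposition 3, the exponent $\kappa$ is thus attained without knowing $L$ or the directions.

## 5 Optimality

We consider all adaptive randomized procedures that access $h$ through calls. A call at $x$ may return the value, the gradient, or any other information determined by $h$ on arbitrarily small neighborhoods of $x$.

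**Theorem 2.** *Let $0<c<1$ and $n\ge1+(2\log(1/p_c))^3$. Let $h_0(x)=c(x_1-b)$, where $Q(b)=p_c/2$. Suppose that a procedure certifies $h_0$ with probability at least $3/4$, and certifies each ReLU network in $\mathcal H(c,1)$ having $p\ge p_c$ with probability at most $1/4$. Then its expected number of calls on $h_0$ is at least*
$$\frac{p_c^{-\kappa}}{C\sqrt m}.$$

The exponent in Proposition 3 is therefore optimal. The score $h_0$ has $\Delta\le C\sqrt m\,p_c^{-\kappa}$ for $L=1$, so the factor $\Delta$ in Theorem 1 is also necessary up to logarithms. In particular, for fixed $c<1$, no procedure meets these two error bounds with $O(\log(1/p_c))$ calls.

*Proof.* By (6), $p_c^{-\kappa}\le C\sqrt m\,e^{\kappa\beta^2/2}$. It suffices to prove the lower bound $\frac12e^{\kappa\beta^2/2-4}$. The procedure distinguishes $h_0$ from $x\mapsto cx_1$, so it makes a call with probability at least $1/2$. This settles the case $\kappa\beta^2\le1$. Assume now that $\kappa\beta^2>1$.

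*Parameters.* Write $x=(x_1,y)$ with $y\in\mathbb R^d$ and $d=n-1$. Set
$$\lambda=\sqrt{2\log(1/p_c)},\qquad\sigma=\sqrt{1-c^2},\qquad\beta'=Q^{-1}(2p_c),\qquad\rho=\frac{\beta'-cb}\sigma .$$
Then $d\ge\lambda^6$, $\lambda\ge\beta$ and $\beta'>2$. By (5), both $b-\beta$ and $\beta-\beta'$ are at most $(\log2)/\beta'\le1/\beta$. Hence
$$0<\sqrt\kappa\beta-\frac1{\sqrt\kappa\beta}\le\rho\le\sqrt\kappa\beta\le\lambda,\qquad\text{so}\qquad\rho^2\ge\kappa\beta^2-2 .$$

*Alternatives.* Let $\nu(y)$ be the maximum of $\langle e,y\rangle$ over a finite set of unit vectors $e$. Choose this set fine enough that $\nu(y)\le\sqrt d+2\lambda$ implies $|y|\le\sqrt d+3\lambda$. For a unit vector $v\in\mathbb R^d$, define
$$h_v(x)=h_0(x)+\sigma\Big[\min\big(\langle v,y\rangle-\rho,\ \sqrt d+2\lambda-\nu(y)\big)\Big]_+ .$$
This function is built from affine maps by finitely many maxima and minima, so it is a ReLU network. It is $1$-Lipschitz because $c^2+\sigma^2=1$. It belongs to $\mathcal H(c,1)$, with $u$ the first basis vector.

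On the event $|y|+\langle v,y\rangle\le\sqrt d+2\lambda$, we have $h_v(x)\ge cx_1+\sigma\langle v,y\rangle-\beta'$. The function $|y|+\langle v,y\rangle$ is $2$-Lipschitz with mean at most $\sqrt d$. By Gaussian concentration, the event fails with probability at most $e^{-\lambda^2/2}=p_c$. Therefore $\gamma(h_v>0)\ge Q(\beta')-p_c=p_c$.

*Indistinguishability.* The scores $h_v$ and $h_0$ agree near $x$ unless $\langle v,y\rangle\ge\rho$ and $|y|\le\sqrt d+3\lambda$. Call such a point *revealing*. Draw $v$ uniformly on the sphere. The spherical cap bound [Ball, 1997] states that $\mathbb P(v_1\ge\tau)\le e^{-d\tau^2/2}$ for $\tau\ge0$. A fixed point is thus revealing with probability at most
$$\exp\Big(-\frac{d\rho^2}{2(\sqrt d+3\lambda)^2}\Big)\le\exp\Big(-\frac{\rho^2}2\Big(1-\frac6{\lambda^2}\Big)\Big)\le e^{4-\kappa\beta^2/2}.$$

Run the procedure on $h_0$ and on $h_v$ with the same randomness. The decisions differ with probability at least $1/2$. They can differ only if the run on $h_0$ calls a revealing point. That run is independent of $v$, so its number of calls $M$ satisfies $1/2\le e^{4-\kappa\beta^2/2}\,\mathbb EM$. $\square$

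## 6 Conclusion

For Lipschitz networks, isoperimetry can replace mixing in the analysis of a splitting test. The resulting test is complete, has a guaranteed level at finite $t$, and attains the optimal exponent on $\mathcal H(c,L)$.

There are two limitations. 1) The guarantee concerns the branching rule of Alg. 1, and we do not claim it for the Last Particle rule. 2) The constants and the powers of $m$ are not optimized. Our $t$ is far larger than the values used in practice, and we report no experiments.

## A Gaussian estimates and proof of Proposition 1

**Isoperimetry** The Gaussian isoperimetric inequality [Sudakov and Tsirelson, 1974; Borell, 1975] states that the $a$-neighborhood of a Borel set of measure $Q(z)$ has measure at least $Q(z-a)$. With the coarea formula, it gives for every bounded Lipschitz $F\ge0$
$$\gamma(|\nabla F|)\ge\int_0^\infty I\big(\gamma(F>y)\big)\,dy,\tag{4}$$
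where $I=\varphi\circ Q^{-1}$ and $I(0)=I(1)=0$.

**Tails** The hazard rate $\psi=\varphi/Q=-(\log Q)'$ satisfies
$$z<\psi(z)<z+1/z\quad(z>0),\qquad0<\psi'(z)<1\quad(z\in\mathbb R).\tag{5}$$
The first pair is Mills' inequality. For the second, $\psi'=\psi(\psi-z)>0$, and $1-\psi'(z)$ is the variance of a standard normal variable conditioned to exceed $z$. It follows that $\psi(z)\le z+1$ for $z\ge0$. Together with Chernoff's bound,
$$\frac{\varphi(z)}{z+1}\le Q(z)\le e^{-z^2/2}\qquad(z\ge0).\tag{6}$$
In particular, $\sqrt j/C\le z_j\le1.2\sqrt j$ for $j\ge6$. Also $z_6>2$.

*Proof of Proposition 1.* All implied constants are absolute. Since $\int_{z_j}^{z_{j+1}}\psi=\log2$, we have $z_{j+1}-z_j=O(j^{-1/2})$ for $j\ge6$.

Let $8\le j<m$. Both $w_j$ and the values of $\psi$ on $[z_j,z_{j+1}]$ equal $z_j+O(j^{-1/2})$, and they are at least $\sqrt j/C$. As $\eta\le3j^{-3/2}$, we obtain
$$\delta_j=\frac{\log2}{z_j}+O(j^{-3/2})=z_{j+1}-z_j+O(j^{-3/2}).$$
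Summing gives $a_k\le z_m-z_k+C/\sqrt k$. Since $\beta>z_{m-1}$, it follows that $\beta-a_k\ge z_k-C/\sqrt k$. The function $\psi$ is increasing, so
$$Q(\beta-a_k)\le Q(z_k)\exp\big(C\psi(z_k)/\sqrt k\big).$$
The exponent is bounded and $Q(z_k)=2^{-k}$. $\square$

## B Proof of Proposition 4

Dividing $h$ by $L$, we assume $L=1$.

**Step 0: Properties of the proposal.** Let $X\sim\gamma$, let $X'$ be the proposal (2) from $X$, and write $Pg(x)=\mathbb E[g(X')\mid X=x]$. The operator $P$ belongs to the Ornstein–Uhlenbeck semigroup, so it is self-adjoint and positive semidefinite.

For $g$ vanishing outside $A=A_k$, we have $R_kg=\mathbb 1_A\,(Pg+g\,P\mathbb 1_{A^c})$. On $L^2(\gamma|_A)$, this Markov operator is a sum of two positive semidefinite self-adjoint operators. Its spectrum therefore lies in $[0,1]$. By the symmetry of $(X,X')$,
$$\langle g,g-R_kg\rangle=\tfrac12\,\mathbb E\big[(g(X')-g(X))^2;\ X,X'\in A\big].\tag{7}$$

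For bounded measurable $g$, differentiating the Gaussian density gives $\nabla Pg(x)=s^{-1}\mathbb E[g(X')G\mid X=x]$. Centering $g(X')$ and applying Cauchy–Schwarz in each direction yields
$$|\nabla Pg(x)|^2\le s^{-2}\operatorname{Var}\big(g(X')\mid X=x\big).\tag{8}$$

Finally we use the rotation argument of Maurey and Pisier [Pisier, 1986]. Put $\theta=\arctan s\le s$ and $X_\tau=X\cos\tau+G\sin\tau$, so that $X_\theta=X'$. For each $\tau$, the vectors $X_\tau$ and $\dot X_\tau$ are independent standard Gaussians. For smooth $h$ and $\lambda>0$, Jensen's inequality gives
$$\mathbb Ee^{\lambda(h(X)-h(X'))}\le\frac1\theta\int_0^\theta\mathbb Ee^{-\lambda\theta\langle\nabla h(X_\tau),\dot X_\tau\rangle}d\tau\le e^{\lambda^2s^2/2}.$$
Mollification extends this bound to every $1$-Lipschitz $h$. Hence
$$\mathbb P\big(h(X)-h(X')>\eta\big)\le e^{-\eta^2/(2s^2)}=e^{-9m/2}\le\frac1{4^mt}.\tag{9}$$
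The last inequality holds because $200m^5\le e^{3m}$ for $m\ge9$.

**Step 1: A concentrated function has a large gradient.** Let $F\ge0$ be bounded and Lipschitz, and let $z>0$. We claim that
$$\gamma(\sqrt F)^2\le Q(z)\,\gamma(F)\quad\Longrightarrow\quad\gamma(|\nabla F|)\ge(z-1/z)\,\gamma(F).\tag{10}$$

Let $H(v)=I(v)/v$ on $(0,1]$, and let $v_0=Q(z)$. On $(0,1)$ we have $H=\psi\circ Q^{-1}$. By (5), $H$ is decreasing, $H(v_0)\ge z$, and
$$\frac{d(H^2)}{d\log v}=-2\psi'(Q^{-1}(v))\ge-2 .$$
Thus $H(v)^2\ge z^2-2\log_+(v/v_0)\ge z^2-v/v_0$. As $H\ge0$, this implies
$$H(v)\ge z-\frac v{v_0z}.$$

Let $M(y)=\gamma(\sqrt F>y)$. Then $\int_0^\infty2yM(y)\,dy=\gamma(F)$. Since $yM(y)\le\int_0^yM$, we also have $\int_0^\infty2yM(y)^2dy\le\gamma(\sqrt F)^2$. By (4),
$$\gamma(|\nabla F|)\ge\int_0^\infty2y\,I(M(y))\,dy\ge z\,\gamma(F)-\frac{\gamma(\sqrt F)^2}{v_0z},$$
which proves (10).

**Step 2: What happens if the norm does not drop.** Let $g=R_k^tf$ and $V=\|g\|^2$. Then $0\le g\le2^m$ and $\gamma(g)\le1$. Suppose for contradiction that $V>2^k$, so that $\|f\|^2\le2V$. Write $A_+=A_{k+1}$.

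The spectrum of $R_k$ lies in $[0,1]$, and $f$ vanishes outside $A_+$. Therefore
$$V=\langle f,R_k^{2t}f\rangle\le\langle f,R_k^tf\rangle\le\|f\|\,\|g\mathbb 1_{A_+}\|.$$
Moreover, $2t\,y^{2t}(1-y)\le1-y^{2t}$ on $[0,1]$, so the spectral theorem gives $2t\langle g,g-R_kg\rangle\le\|f\|^2-V\le V$. We conclude that
$$\|g\mathbb 1_{A_+}\|^2\ge\frac V2,\qquad\langle g,g-R_kg\rangle\le\frac V{2t}.\tag{11}$$

**Step 3: Smoothing away from the boundary.** Set $w=w_k$, $\xi=w^{-2}$ and $\zeta=\sqrt{2/t}=m^{-5/2}/10$. Since $3/2\le w\le1.2\sqrt m$ and $m\ge9$,
$$\xi\le\tfrac12,\qquad\zeta\le0.01\,\xi,\qquad\frac\zeta{sw}\le0.12\,\xi.\tag{12}$$

Let $B=\{h>\ell_k+\eta\}$, so that $A_+\subset B\subset A$. If $X\in B$ and $X'\notin A$, the score drops by more than $\eta$. Hence (7), (9) and (11) give
$$\mathbb E\big[(g(X')-g(X))^2;\ X\in B\big]\le\frac Vt+\frac1t\le\zeta^2V.$$

Put $\bar g=Pg$. Given $X=x$, the mean of $(g(X')-g(x))^2$ is the sum of $(\bar g(x)-g(x))^2$ and the variance in (8). Consequently,
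$$\|(\bar g-g)\mathbb 1_B\|\le\zeta\sqrt V,\qquad\big\||\nabla\bar g|\mathbb 1_B\big\|\le\frac\zeta s\sqrt V.\tag{13}$$
We have $\gamma(\bar g)\le1$ and $\|\bar g\|^2\le V$. By (11) and (13),
$$\|\bar g\mathbb 1_{A_+}\|^2\ge(2^{-1/2}-\zeta)^2V\ge(\tfrac12-2\zeta)V\ge\frac V4.\tag{14}$$

**Step 4: A test function contradicting isoperimetry.** Define
$$\chi(x)=\min\Big\{1+\xi,\ \big(e^{w(h(x)-\ell_k-\eta)}-1\big)_+\Big\},\qquad F=\bar g^2\chi .$$
Both functions are bounded and Lipschitz. The function $\chi$ vanishes outside $B$. By (3), it equals $1+\xi$ on $A_+$. Hence, using (14),
$$\gamma(\sqrt F)^2\le1+\xi,\qquad\gamma(F)\ge(1+\xi)\,2^{k-2}.$$
Applying (10) with $z=z_{k-2}$ gives $\gamma(|\nabla F|)\ge w\,\gamma(F)$.

Almost everywhere, $|\nabla\chi|\le w(\chi+1)$ on $B\setminus A_+$, and $\nabla\chi=0$ elsewhere. Thus
$$|\nabla\chi|-w\chi\le w\mathbb 1_B-w(2+\xi)\mathbb 1_{A_+}.$$
The product rule and Cauchy–Schwarz now yield
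$$0\le\gamma(|\nabla F|)-w\gamma(F)\le2(1+\xi)\|\bar g\|\,\big\||\nabla\bar g|\mathbb 1_B\big\|+w\|\bar g\|^2-w(2+\xi)\|\bar g\mathbb 1_{A_+}\|^2 .$$
Divide by $wV$ and use (12)–(14):
$$0\le\frac{3\zeta}{sw}+1-(2+\xi)\big(\tfrac12-2\zeta\big)\le0.36\,\xi-0.5\,\xi+0.05\,\xi<0 .$$
This contradiction proves that $V\le2^k$. $\square$

## C Proof of Proposition 5

**Step 1: The test.** Draw $\lceil\log_2(2/\alpha)\rceil$ independent pilot points $X\sim\gamma$. The *candidates* are the positive numbers of the form $L'=|h(X)|(1+1/m)^i$, with $i$ an integer and $|i|\le m^2$.

For each candidate and each $j\in\{9,\dots,m\}$, run an *experiment*. It consists of $r'$ groups of Alg. 1, with $(p_c,L,\varepsilon)$ replaced by $(2^{-j},L',1/2)$. A group exceeding $CDm^7$ calls is stopped and given the value $0$. One further experiment has $r'$ groups, each a crude Monte Carlo average of $\lceil2^{12}D\rceil$ samples.

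Here $r'$ is the least odd integer above $32\log(2E/\alpha)$, where $E$ is the number of experiments. Certify if and only if every experiment has median below $p_c/4$. The bound on the number of calls follows from this description.

**Step 2: Small failure probabilities.** Given the pilots, every group has mean at most $p$, by Proposition 2. If $p\le p_c/16$, it reaches $p_c/4$ with probability at most $1/4$. Hoeffding's inequality and a union bound limit the probability of refusal to $\alpha$. If $p=0$, all values vanish almost surely. This proves claim 1.

**Step 3: Finding the scale.** Assume the hypotheses of claim 2. If $pD\ge2^{-8}$, Chebyshev's inequality shows that each Monte Carlo group reaches $p/2$ with probability at least $3/4$. Claim 2 then follows from Hoeffding's inequality.

Suppose now that $pD<2^{-8}$, and let $b=Q^{-1}(p)$. Choose $j\in\{9,\dots,m\}$ with $2^{-j}\le p<2^{1-j}$. Then $b\le z_j\le1.2\sqrt m$, and $\psi\le1.6\sqrt m$ on $(-\infty,z_j]$. The hypothesis and isoperimetry give, respectively,
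$$\gamma(h>-L/m)\le Dp\,e^{1.6/\sqrt m}\le\tfrac14,\qquad\gamma(h\le-Lm)\le Q(m-b)\le\tfrac14 .$$
Each pilot thus satisfies $|h(X)|\in[L/m,Lm]$ with probability at least $1/2$. With probability at least $1-\alpha/2$, some candidate $L'$ lies in $[L,(1+1/m)L]$.

**Step 4: The corresponding experiment.** For this candidate and $0\le a\le z_j$,
$$\gamma(h>-L'a)\le D\,Q(b-a-a/m)\le e^2D\,Q(b-a)\le2e^2D\,Q(z_j-a).$$
The last step uses $Q(b-a)/Q(z_j-a)\le Q(b)/Q(z_j)\le2$, which holds because $\psi$ is increasing. For $a>z_j$ we have $Q(z_j-a)\ge1/2$. The ratio (1) of the experiment $(L',j)$ is therefore at most $15D$.

For $C$ large enough, each of its groups is stopped with probability at most $1/8$. By the proof of Theorem 1, each group then has value at least $\frac34\,2^{-j}>p_c/4$ with probability at least $5/8$. Its median falls below $p_c/4$ with probability at most $e^{-r'/32}\le\alpha/2$. Adding the failure probability of Step 3 proves claim 2. $\square$
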